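# An $H$-theorem with a Remainder for Finite Mass Action Mechanisms and a Free Energy that Admits None

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a reacting mixture change its composition with arbitrarily small entropy production if catalysts switch its reactions on and off? We consider finite reaction mechanisms at constant volume and temperature, with detailed or complex balance and time-dependent kinetic factors. For the mass action law the answer is negative: the loss of free energy is at least a constant times the squared Hellinger distance between the initial and final compositions. The constant, which we do not compute, depends only on the stoichiometric vectors. A qualitative bound holds on compact convex sets for every strictly convex free energy that differs from the perfect one by a function continuously differentiable up to zero concentrations. For these systems, differences of continuous (not necessarily convex) universal Lyapunov functions approximate every continuous function, including on the boundary. Continuous differentiability cannot be weakened to Lipschitz continuity. We construct a strongly convex free energy and four reactions for which a trace of catalyst approximates every transition allowed by the second law in a two-dimensional region of catalyst-free states. On this region, every continuous universal Lyapunov function is a monotonic function of the free energy.

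## 1. The Problem

The $H$-theorem gives the sign of the change in free energy. It does not say how much free energy must be spent on a given change of composition. For a perfect mixture, $H(N)=\sum_i N_i(\ln (N_i/N_i^*)-1)$, one case is classical. If a fixed group of reactions takes $N$ to its partial equilibrium $N'$, then Csiszár's Pythagorean identity [1] gives

$$H(N)-H(N')=\sum_i\Big(N_i\ln\frac{N_i}{N_i'}-N_i+N_i'\Big)\ \ge\ \sum_i\Big(\sqrt{N_i}-\sqrt{N_i'}\Big)^2 .$$

This estimate degenerates when reactions are switched on and off: for $k$ steps of length $1/k$ it guarantees a loss of order $1/k$ only. Is a reversible limit possible?

The question is related to *universal* Lyapunov functions, which do not increase for any values of the kinetic factors. Gorban [2] characterized the convex ones by the partial equilibria criterion. He observed that for all mechanisms taken together $H$ is essentially the only such function, and argued that each finite mechanism should have many. He constructed new examples as maxima of quasiequilibrium entropies [2,3]. These maxima coincide with $H$ wherever one reaction is blocked in both directions, for example because its catalyst is absent.

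Such boundary states are the difficult ones. The chemical potential of a trace component can be changed by a finite amount at almost no cost. It can therefore be readjusted many times, and each adjustment may allow the abundant components to react in a new way.

The closest earlier result concerns quadratic $H$, for which partial equilibration is an orthogonal projection. Kirchheim, Kopecká and Müller [4,5] proved that every product $T$ of projections onto $K$ subspaces of $\mathbb R^d$ satisfies $\|x-Tx\|^2\le C(K,d)(\|x\|^2-\|Tx\|^2)$. They also connected such estimates with the existence of auxiliary functions. For non-quadratic $H$, convergence of individual sequences of projections was studied in [6].

In thermodynamics, the speed limits for reaction networks [7] give lower bounds that vanish when the duration or the kinetic activity is unrestricted. Bounds independent of the duration are known for linear master equations under certain restrictions on the protocol [8]. Bilancioni and Esposito [9] bounded the efficiency of a reaction network through its stoichiometry, but only in steady states.

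We prove three theorems.

1. For perfect mixtures and any finite mechanism, the Hellinger estimate survives arbitrary switching, up to a factor determined by the stoichiometry (Theorem 1).
2. Let $H$ be strictly convex on a compact convex set, with non-perfect part of class $C^1$ up to the boundary. Then no finite mechanism has a reversible limit, and continuous universal Lyapunov functions separate all states (Theorem 2). This covers the free energies of the Appendix to [2].
3. Both conclusions of Theorem 2 can fail when the non-perfect part is only Lipschitz, even for strongly convex $H$ and four reactions (Theorem 3).

The proof of the lower bounds uses Fourier–Motzkin elimination. It also borrows two ideas from the theory of persistence: sorting concentrations by their orders of magnitude along a sequence, and treating the abundant components as external parameters [10,11].

## 2. Kinetic Equations and the Cost of a Path

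We write $(x,y)$ for the standard inner product, $\|x\|$ for the Euclidean norm and $|x|$ for the maximum norm. Distances and balls refer to $|\cdot|$ unless stated otherwise. For $S\subseteq\{1,\dots,n\}$, the vector $x_S$ is the projection of $x$ onto the coordinate subspace $\mathbb R^S$. For a function of time, $\operatorname{osc} f=\max_{t,t'}|f(t)-f(t')|$.

Consider $n$ components in a unit volume and $m$ reversible reactions with real stoichiometric vectors $\gamma_\rho=\beta_\rho-\alpha_\rho$. Put $\Gamma=\{\gamma_1,\dots,\gamma_m\}$. For a free energy $H$ with potentials $\mu=\nabla H$, the generalized mass action law with detailed balance is

$$\dot N=\sum_\rho r_\rho\gamma_\rho,\qquad r_\rho=\varphi_\rho\,[\exp(\alpha_\rho,\mu)-\exp(\beta_\rho,\mu)],\qquad \varphi_\rho\ge0. \tag{1}$$

For the perfect $H$ this is the ordinary mass action law. The lower bounds use only the signs of the rates.

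**Definition 1.** A *kinetic trajectory* is a positive, absolutely continuous function $N(t)$ such that, for almost all $t$, $\dot N=\sum_\rho r_\rho\gamma_\rho$ with some numbers $r_\rho$ satisfying $r_\rho(\gamma_\rho,\nabla H(N))\le0$.

Positive solutions of (1) with time-dependent kinetic factors $\varphi_\rho$ are kinetic trajectories. So are those of systems with complex balance, provided that $\Gamma$ contains the differences of all pairs of complexes. Indeed, the local equivalence theorem [2, Theorem 2] states that at each state the velocity of such a system is also a velocity of (1) for this completed mechanism.

**Definition 2.** A function on a set $U$ of nonnegative compositions is a *universal Lyapunov function* if it does not increase along any positive solution of (1) lying in $U$, for any constant $\varphi_\rho\ge0$.

For the induction we need a wider class of motions. Define the seminorm

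$$|v|_\mu=\inf_{r\in\mathbb R^m}\Big\{\sum_\rho|r_\rho|\,|(\gamma_\rho,\mu)|+\Big|v-\sum_\rho r_\rho\gamma_\rho\Big|\Big\}. \tag{2}$$

It is upper semicontinuous in $(v,\mu)$, and $|v|_\mu\le|v|$.

**Definition 3.** A *path* on $[t_0,t_1]$ is a pair consisting of a positive, absolutely continuous function $N(t)$ and any continuous function $\mu(t)\in\mathbb R^n$. Its *cost* is $D=\int_{t_0}^{t_1}|\dot N|_\mu\,dt$. Its *excess potentials* are $\nu_i=\mu_i-\ln N_i$.

The cost is additive under subdivision and does not change under time reversal. On a kinetic trajectory with $\mu=\nabla H$ we have $|\dot N|_\mu\le-(\mu,\dot N)$. Therefore,

$$D\le H(N(t_0))-H(N(t_1)). \tag{3}$$

We shall twice use the following *localization*. Suppose that the images of a sequence of continuous curves converge in the Hausdorff metric to a compact set $\mathcal K$. Let $z\in\mathcal K$ and $0<2\varrho<\operatorname{diam}\mathcal K$. Choose points on the curves that tend to $z$. From each of them, follow the curve forward or backward until it first meets the boundary of the ball of radius $\varrho$ about $z$. Along a subsequence, we obtain arcs in this ball whose initial points tend to $z$ and whose final points tend to some $z'\in\mathcal K$ with $|z'-z|=\varrho$.

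## 3. Elimination of Components

For every $S\subseteq\{1,\dots,n\}$ we define a finite set $\Gamma_S\subset\mathbb R^S$ of *effective reactions*. For the full set of components, $\Gamma_S=\Gamma$. Otherwise, $\Gamma_S$ consists of the following vectors, for all $i\notin S$:

- the vectors $g'\in\Gamma_{S\cup\{i\}}$ with $g'_i=0$;
- the vectors $g'-(g'_i/g_i)g$, where $g,g'\in\Gamma_{S\cup\{i\}}$ and $g_i\ne0$.

Let $Y$ be the complement of $S$. For a path, put

$$\omega_S=\max\{\operatorname{osc}\mu_S,\ \operatorname{osc}\nu_Y\}.$$

When $\omega_S$ is small, the components in $S$ behave like reservoirs and those in $Y$ behave like a perfect mixture.

**Proposition 1.** *For every $S$ there are constants $\eta_S\in(0,1]$ and $K_S>0$, depending only on $\Gamma$ and $S$, with the following property. If $0<\delta\le1$ and a path satisfies $\omega_S\le\eta_S\delta$, then*

$$\operatorname{osc}N_Y\le\delta\,|N_Y(t_0)|+K_S D/\delta, \tag{4}$$

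$$\operatorname{dist}\big(N_S(t_1)-N_S(t_0),\,V\big)\le K_S\,(D/\delta+\operatorname{osc}N_Y), \tag{5}$$

*where $V=\operatorname{Span}\{g\in\Gamma_S:\ |(g,\mu(t_0))|\le\delta\}$.*

*Proof.* We use induction on the number of elements of $Y$.

Let $Y=\emptyset$. Then (4) is trivial. Choose $\eta_S$ so that $n\eta_S|\gamma_\rho|\le1/2$ for all $\rho$. If $\gamma_\rho\notin V$, then $|(\gamma_\rho,\mu(t))|\ge\delta/2$ on the whole path. By (2),

$$\operatorname{dist}(\dot N,V)\le(1+2\max_\rho|\gamma_\rho|)\,|\dot N|_\mu/\delta,$$

and integration gives (5).

Now let $Y\ne\emptyset$, and assume the proposition for all sets strictly containing $S$.

*Step 1: the cost of a relative change of $N_Y$.* We claim that there is $c\in(0,1]$ such that, for all $\varepsilon\in(0,1/2]$ and all paths,

$$\omega_S\le c\varepsilon\ \text{ and }\ \operatorname{osc}N_Y\ge\varepsilon|N_Y(t_0)|\quad\Longrightarrow\quad D\ge c\varepsilon^2|N_Y(t_0)|. \tag{6}$$

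Suppose not. Multiplication of $N$ by a positive constant, with $\mu$ unchanged, multiplies $D$ by this constant and preserves $\omega_S$. Hence there is a sequence of paths and numbers $\varepsilon\in(0,1/2]$ with

$$|N_Y(t_0)|=1,\qquad \operatorname{osc}N_Y\ge\varepsilon,\qquad \omega_S/\varepsilon\to0,\qquad D/\varepsilon^2\to0 .$$

We suppress the index of the sequence and pass to subsequences freely. The numbers $\varepsilon$ need not tend to zero.

Let $N_Y(t_0)\to\bar N$, and put

$$X=\{i\in Y:\bar N_i>0\},\qquad S'=S\cup X,\qquad Y'=Y\setminus X.$$

The set $X$ is nonempty, so the proposition holds for $S'$. Define $\xi(t)\in\mathbb R^X$ by

$$\xi_i(t)=\frac1\varepsilon\ln\frac{N_i(t)}{N_i(t_0)} .$$

On any part of a path,

$$\omega_{S'}\le\varepsilon\operatorname{osc}\xi+\omega_S. \tag{7}$$

Put $\varrho_0=\eta_{S'}/4$ and stop each path when $|\xi|$ first reaches $\varrho_0$, if it does. By (7), we may eventually apply (4) to the stopped path with the set $S'$ and $\delta=\varepsilon$. Since $N_{Y'}(t_0)\to0$, this gives

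$$\operatorname{osc}N_{Y'}/\varepsilon\to0. \tag{8}$$

On the stopped path we also have $\operatorname{osc}N_X\le2\sinh(\varepsilon/4)<\varepsilon$. Thus its oscillation of $N_Y$ is eventually less than $\varepsilon$. It is therefore not the whole path, and $|\xi|$ does reach $\varrho_0$. From now on we use only the stopped paths.

The images of $\xi$ converge to a compact set $\mathcal K$ of diameter at least $\varrho_0$. For each $g\in\Gamma_{S'}$, let $(g,\mu(t_0))/\varepsilon\to b_g\in[-\infty,\infty]$. Since $\omega_S/\varepsilon\to0$, we have, uniformly in $t$,

$$\frac{(g,\mu(t))}{\varepsilon}=\frac{(g,\mu(t_0))}{\varepsilon}+(g_X,\xi(t))+o(1). \tag{9}$$

For $z\in\mathcal K$, let

$$\Gamma^0(z)=\{g\in\Gamma_{S'}:\ b_g+(g_X,z)=0\}.$$

Select $z$ for which this set has the fewest elements. Choose $\beta\in(0,1]$ with $|b_g+(g_X,z)|>\beta$ for all $g\notin\Gamma^0(z)$. For $z'\in\mathcal K$ close to $z$ we have $\Gamma^0(z')\subseteq\Gamma^0(z)$, and then $\Gamma^0(z')=\Gamma^0(z)$ by the choice of $z$. Fix $\varrho<\varrho_0/2$ so small that this equality holds within distance $\varrho$ of $z$ and that $3\varrho\le\eta_{S'}\beta$.

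Localization gives arcs on which $\xi$ stays in this ball, with ends tending to $z$ and $z'\in\mathcal K$, where $|z'-z|=\varrho$. By (7), inequality (5) eventually applies to these arcs with the set $S'$ and $\delta=\beta\varepsilon$. By (9), the subspace appearing in it is eventually $\operatorname{Span}\Gamma^0(z)$. Its right-hand side is $o(\varepsilon)$, by (8) and $D=o(\varepsilon^2)$. Let $\Delta$ denote the increment along an arc. Projection onto $\mathbb R^X$ gives

$$\operatorname{dist}(\Delta N_X/\varepsilon,\,W)\to0,\qquad W=\operatorname{Span}\{g_X:\ g\in\Gamma^0(z)\}.$$

The equality $\Gamma^0(z')=\Gamma^0(z)$ implies $z'-z\perp W$. Consequently, $(\Delta N_X/\varepsilon,\,z'-z)\to0$.

On the other hand, the mean value theorem gives $\Delta N_i/\varepsilon=\theta_i\Delta\xi_i$ for $i\in X$, where eventually $\bar N_i/2\le\theta_i\le2$. Since $\Delta\xi\to z'-z$,

$$\liminf\,(\Delta N_X/\varepsilon,\,z'-z)\ge\tfrac12\varrho^2\min_{i\in X}\bar N_i>0 .$$

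This contradiction proves (6).

*Step 2: proof of (4).* Let $0<\varepsilon\le1/2$ and $\omega_S\le c\varepsilon$. Divide the path into consecutive pieces as follows. A piece that starts at $\tau_j$ ends when the oscillation of $N_Y$ on it reaches $\varepsilon|N_Y(\tau_j)|$, or when the path ends. There are finitely many pieces, because $N$ is positive and uniformly continuous on a compact interval.

Write $D_j$ and $\operatorname{osc}_j$ for the cost and the oscillation on the $j$th piece. By (6), on every piece except possibly the last,

$$\operatorname{osc}_jN_Y\le D_j/(c\varepsilon). \tag{10}$$

On the last piece, $\operatorname{osc}_jN_Y\le\varepsilon(|N_Y(t_0)|+\operatorname{osc}N_Y)$. Summation gives

$$\operatorname{osc}N_Y\le\frac{D}{c\varepsilon}+\varepsilon|N_Y(t_0)|+\frac12\operatorname{osc}N_Y .$$

Take $\varepsilon=\delta/2$. Then (4) holds whenever $\eta_S\le c/2$ and $K_S\ge4/c$.

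*Step 3: proof of (5).* Let $\eta'$ be the smallest of the constants $\eta_{S\cup\{i\}}$, and $K'$ the largest of the constants $K_{S\cup\{i\}}$, for $i\in Y$. Choose $L\ge1$ such that $|g'|\le L|g_i|$ whenever $i\in Y$, $g,g'\in\Gamma_{S\cup\{i\}}$ and $g_i\neq0$. Put

$$\delta'=\frac{\delta}{4L},\qquad\varepsilon=\frac{\eta'\delta'}{4}.$$

Decrease $\eta_S$, independently of $\delta$, so that $\eta_S\delta\le c\varepsilon$ and $n\eta_S|g|\le1/2$ for all $g\in\Gamma_S$. Divide the path as in Step 2 with this $\varepsilon$.

On the $j$th piece, choose $i\in Y$ with the largest $N_i(\tau_j)$ and put $S'=S\cup\{i\}$. Then $\operatorname{osc}_j\ln N_i\le2\varepsilon$, so $\omega_{S'}\le3\varepsilon\le\eta'\delta'$ on this piece. By the induction hypothesis, the increment along the piece has the form

$$\Delta N_{S'}=v+e,\qquad v\in\operatorname{Span}\mathcal G,\qquad|e|\le K'(D_j/\delta'+\operatorname{osc}_jN_Y),$$

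where $\mathcal G=\{g\in\Gamma_{S'}:\ |(g,\mu(\tau_j))|\le\delta'\}$.

If some $g\in\mathcal G$ has $g_i\ne0$, fix it and put $\pi x=x-(x_i/g_i)g$. Otherwise, let $\pi$ be the identity. For each $g'\in\mathcal G$ we have $\pi g'\in\Gamma_S$ and

$$|(\pi g',\mu(\tau_j))|\le(1+L)\delta'\le\delta/2 .$$

This inner product involves only $\mu_S$. By the choice of $\eta_S$, it follows that $|(\pi g',\mu(t_0))|\le\delta$. Hence $\pi v\in V$. Since $|v_i|\le|e|+\operatorname{osc}_jN_Y$,

$$\operatorname{dist}(\Delta N_S,V)\le|e|+L|v_i|\le(1+L)|e|+L\operatorname{osc}_jN_Y .$$

The subspace $V$ is the same for all pieces, so these inequalities can be added. By (10),

$$\sum_j\operatorname{osc}_jN_Y\le D/(c\varepsilon)+\operatorname{osc}N_Y .$$

Both $\delta'$ and $\varepsilon$ are fixed multiples of $\delta$. This gives (5) and completes the induction. ∎

## 4. $H$-Theorem with a Remainder

### 4.1. Perfect Systems

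We allow a set $S_0$ of components, possibly empty, to be supplied by reservoirs with constant potentials. For $i\in S_0$, the variable $N_i$ is the amount in the reservoir, taken large enough to remain positive. The total free energy is

$$H(N)=\sum_{i\notin S_0}N_i\Big(\ln\frac{N_i}{N_i^*}-1\Big)+\sum_{i\in S_0}\mu_iN_i . \tag{11}$$

**Theorem 1.** *For every finite $\Gamma\subset\mathbb R^n$ there is $\kappa(\Gamma)>0$ such that, for every free energy (11) and every kinetic trajectory,*

$$H(N(t_0))-H(N(t_1))\ \ge\ \kappa(\Gamma)\sum_{i\notin S_0}\Big(\sqrt{N_i(t_1)}-\sqrt{N_i(t_0)}\Big)^2. \tag{12}$$

*In particular, $\kappa$ does not depend on $N^*$, the reservoir potentials, the initial state, the kinetic factors or the duration.*

*Proof.* There are finitely many choices of $S_0$, so fix one. Consider all paths on which $\mu_i$ is constant for $i\in S_0$ and $\nu_i$ is constant for $i\notin S_0$. By (3), it is enough to bound their cost from below by a constant times $\max_{i\notin S_0}(\operatorname{osc}\sqrt{N_i})^2$.

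If this is impossible, rescaling gives a sequence of such paths for which the maximum equals 1 and $D\to0$. We may assume that the maximum is attained at the same index $l$. Put $a=1+N_l(t_0)$. Along a subsequence, each ratio $N_i(t_0)/a$ either stays bounded or tends to infinity. Let $S$ consist of $S_0$ and the indices of the second kind.

Then $l\in Y$ and $|N_Y(t_0)|\le Ba$ for some constant $B\ge1$. For $i\in S\setminus S_0$,

$$\operatorname{osc}\mu_i\le\frac{2}{\sqrt{N_i(t_0)}-1}=o(a^{-1/2}).$$

Therefore (4) eventually applies with $\delta=1/(2B\sqrt a)$. Since $\operatorname{osc}\sqrt{N_l}=1$, we have

$$\operatorname{osc}N_l\ge\max_t\sqrt{N_l(t)}\ge\max\{1,\sqrt{N_l(t_0)}\}\ge\sqrt{a/2}.$$

Thus (4) gives $\sqrt{a/2}\le\sqrt a/2+2BK_S\sqrt a\,D$. This is false for small $D$. ∎

The quadratic order in (12) is optimal. For $A_1\rightleftharpoons A_2$ with $N^*=(1,1)$, relaxation from $(1+x,1-x)$ lowers $H$ by $x^2+O(x^4)$, while the sum in (12) tends to $x^2/2+O(x^4)$.

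Proposition 1 also applies to cyclic engines. It shows that exchange between reservoirs can approach reversibility only when their potentials lie on one of finitely many hyperplanes. This is a qualitative counterpart, for time-dependent catalysis, of the steady-state bound in [9].

**Proposition 2.** *Let $H$ have the form (11), let $0<\delta\le1$, and suppose that $|(g,\mu)|>\delta$ for all nonzero $g\in\Gamma_{S_0}$. If a kinetic trajectory restores the amounts of all components outside $S_0$, then*

$$H(N(t_0))-H(N(t_1))\ge\delta\,|N_{S_0}(t_1)-N_{S_0}(t_0)|/K_{S_0}.$$

*Proof.* Enlarge the reservoirs and repeat the trajectory $k$ times. Apply (5) with $S=S_0$, for which $\omega_S=0$ and $V=\{0\}$. The term $\operatorname{osc}N_Y$ does not depend on $k$. Use (3), divide by $k$ and let $k\to\infty$. ∎

### 4.2. Non-Perfect Systems and Universal Lyapunov Functions

Let $U$ be a compact convex set of nonnegative compositions that contains a positive vector. Consider

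$$H(N)=\sum_iN_i(\ln N_i-1)+G(N). \tag{13}$$

**Theorem 2.** *Let $G$ be continuously differentiable in a neighborhood of $U$, and let $H$ be strictly convex on $U$. Then the following statements hold for every finite mechanism.*

1. *For every $\varepsilon>0$ there is $\kappa>0$ such that each kinetic trajectory in $U$ with $|N(t_1)-N(t_0)|\ge\varepsilon$ lowers $H$ by at least $\kappa$.*
2. *For every continuous function $f$ on $U$ and every $\varepsilon>0$ there are a Lipschitz function $\Phi$ and a number $\lambda>0$ such that $|\Phi-f|\le\varepsilon$ on $U$ and $\lambda H+\Phi$ is a universal Lyapunov function.*

*Proof.* For positive $N,N'\in U$, let $d(N,N')$ be the infimum of the costs of paths from $N$ to $N'$ in $U$ with $\mu=\nabla H$. This is a pseudometric, and the straight path gives $d(N,N')\le|N-N'|$. Positive points are dense in $U$, so $d$ extends continuously to $U\times U$. Let us show that the extension is a metric.

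If it is not, there is a sequence of paths with $D\to0$ whose ends tend to different points. We may assume that their images converge to a compact set $\mathcal K\subseteq U$ of positive diameter. Let $S$ be a support of the largest cardinality among the points of $\mathcal K$. For points $z\in\mathcal K$ with support $S$, put

$$\Gamma^0(z)=\{g\in\Gamma_S:\ (g,\mu_S(z))=0\}.$$

Select such a point $z$ with the fewest elements in $\Gamma^0(z)$. The functions $\mu_S$ and $\nu=\nabla G$ are continuous near $z$. By the two extremal choices, all points of $\mathcal K$ near $z$ have support $S$ and the same set $\Gamma^0$.

Choose $\delta\in(0,1]$ smaller than all nonzero numbers $|(g,\mu_S(z))|$, $g\in\Gamma_S$. Apply localization in a ball about $z$ so small that the preceding property holds in it and that $\omega_S\le\eta_S\delta$ on all the arcs. Their final points tend to some $z'\ne z$. All limit points of the arcs have support $S$, so $\operatorname{osc}N_Y\to0$.

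Inequality (5) now gives $z'-z\in\operatorname{Span}\Gamma^0(z)$. Since $\Gamma^0(z')=\Gamma^0(z)$,

$$(\mu_S(z),z'-z)=(\mu_S(z'),z'-z)=0 .$$

Thus the derivative of $H$ along the segment $[z,z']$ vanishes at both ends. This contradicts strict convexity, and $d$ is a metric.

By compactness, $d$ is bounded away from zero on the set $|N-N'|\ge\varepsilon$. Together with (3), this proves the first statement.

For the second, put

$$\Phi(N)=\min_{N'\in U}\{f(N')+\lambda d(N,N')\}.$$

There is $\kappa>0$ such that $d(N,N')<\kappa$ implies $|f(N)-f(N')|\le\varepsilon$. For $\lambda>(\max f-\min f)/\kappa$ we obtain $f-\varepsilon\le\Phi\le f$. Also, $|\Phi(N)-\Phi(N')|\le\lambda d(N,N')$. Hence $\Phi$ is Lipschitz and, by (3), $\lambda H+\Phi$ does not increase along any kinetic trajectory in $U$. ∎

In particular, no two states of $U$ give equal values to all continuous universal Lyapunov functions.

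## 5. Example: Four Reactions with a Reversible Limit

### 5.1. The Mechanism and the Free Energy

Take three substances $A_1,A_2,A_3$ with amounts $p=(p_1,p_2,p_3)$. Add a catalyst with three forms $Z_1,Z_2,Z_3$, amounts $z=(z_1,z_2,z_3)$ and total amount $s=z_1+z_2+z_3$. The reactions are

$$A_3+Z_3\rightleftharpoons A_1+Z_1,\qquad A_3+Z_3\rightleftharpoons A_2+Z_2, \tag{14}$$

$$Z_3\rightleftharpoons Z_1,\qquad Z_3\rightleftharpoons Z_2. \tag{15}$$

They conserve $\sum_ip_i$ and $s$. Let $E=\{v\in\mathbb R^3:\sum_iv_i=0\}$. The stoichiometric vectors of (14) span $\{(v,v):v\in E\}$, and those of (15) span $\{0\}\times E$.

On the triangle $\sum_ip_i=1$, $p_i\ge0$, put

$$h(p)=\sum_ip_i\ln(3p_i),\qquad p^*=(\tfrac13,\tfrac13,\tfrac13).$$

Fix $0<h_0<\ln(3/2)$. The region $\mathcal B=\{p:h(p)\le h_0\}$ lies in the interior of the triangle. Let $u(p)$ be the orthogonal projection of $(\ln p_i)$ onto $E$. It is the gradient of $h$ within the triangle.

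Choose a smooth, compactly supported map $b:\mathbb R^3\to E$ that equals $u$ near $\mathcal B$. Let $R$ be a rotation of $E$ through a right angle. Define $H$ by (13) with

$$G(p,z)=2\sqrt{\big(b(p)+sRb(p),\,z\big)^2+s^8} \tag{16}$$

on the polyhedron

$$U=\Big\{(p,z)\ge0:\ \sum_ip_i\le1,\ s\le s_0\Big\}.$$

The term (16) makes the catalyst stiff in every direction except one, which is almost tangent to the level curve of $h$. The idea behind this choice is that a dissipative vector field can be written as a gradient in a suitable metric [12].

**Proposition 3.** *The function $G$ is Lipschitz on $U$ and infinitely differentiable where $s>0$. For sufficiently small $s_0$, the function $H$ is strongly convex on $U$.*

*Proof.* We have $G=2\|f\|$, where $f=\big((b+sRb,z),\,s^4\big)$ is a smooth map into $\mathbb R^2$ that does not vanish for $s>0$. This proves the first assertion.

The norm is convex and its gradient has length one. Hence the second derivative of $G$ in a direction $(v,w)$ is at least $-2$ times the norm of the second derivative of $f$. It is therefore bounded below by

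$$-C\,(s\|v\|^2+\|v\|\,\|w\|+\|w\|^2),$$

with $C$ independent of $s_0\le1$. At positive points of $U$, the second derivative of the perfect part is at least $\|v\|^2+\|w\|^2/s$. For small $s_0$, the sum is at least $\frac12(\|v\|^2+\|w\|^2)$. Strong convexity extends to the boundary by continuity. ∎

Fix such an $s_0$. The only hypothesis of Theorem 2 that fails is continuous differentiability of $G$ at $s=0$.

### 5.2. One Cycle

Start at $(p,sp^*)$ with $p\in\mathcal B$. Run the reactions (14) alone to their equilibrium, and then do the same with the reactions (15). The active kinetic factors are equal to one.

**Proposition 4.** *For small $s>0$, both stages converge to positive states. The cycle ends at $(p',sp^*)$, where, uniformly in $p\in\mathcal B$,*

$$p'-p=s^2\Big(\tfrac13Ru(p)+O(\sqrt s)\Big), \tag{17}$$

$$h(p')-h(p)=-s^3\Big(\tfrac13\|u(p)\|^2+O(\sqrt s)\Big). \tag{18}$$

*Proof.* Write $u=u(p)$ and $\tilde u=u+sRu$. The states of the first stage are

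$$N(w)=(p+s^2w,\ sp^*+s^2w),\qquad w\in E.$$

They are positive on the disk $\|w\|\le1+\max_{\mathcal B}\|u\|$ when $s$ is small. On this disk the increments of the two perfect terms, and the value of $G$, are

$$h(p+s^2w)-h(p)=s^2(u,w)+O(s^4),$$

$$s\,h(p^*+sw)=\tfrac32s^3\|w\|^2+O(s^4),$$

$$G(N(w))=2s^2|(\tilde u,w)|+O(s^4).$$

The last formula uses $p^*\perp E$. Substitute $(u,w)=(\tilde u,w)-s(Ru,w)$ and complete the square:

$$\Psi(w):=\frac{H(N(w))-H(N(0))}{s^3}+\frac{\|u\|^2}{6}=\frac{(\tilde u,w)+2|(\tilde u,w)|}{s}+\frac32\Big\|w-\frac{Ru}{3}\Big\|^2+O(s). \tag{19}$$

The first term on the right is at least $|(\tilde u,w)|/s$. On the boundary of the disk, $\|w-Ru/3\|\ge1+2\|u\|/3$. Hence $\Psi>\Psi(0)=\|u\|^2/6$ there, and the solution stays in a compact subset of the interior of the disk. The function $H$ strictly decreases unless both affinities in (14) vanish. By strict convexity, the solution converges to the unique minimizer $\bar w$ of $\Psi$.

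At the trial point $w=R\tilde u/3=(Ru-su)/3$ we have $(\tilde u,w)=0$ and $\Psi(w)=O(s)$. Comparison with (19) at $\bar w$ gives

$$(\tilde u,\bar w)=O(s^2),\qquad\bar w=\tfrac13Ru+O(\sqrt s).$$

This proves (17) with $p'=p+s^2\bar w$. It also gives

$$(u,\bar w)=(\tilde u,\bar w)-s(Ru,\bar w)=-\tfrac13s\|u\|^2+O(s^{3/2}),$$

which proves (18).

During the second stage $p'$ is fixed. Up to a constant, $H$ equals $s\,h(z/s)+G(p',z)$, and both terms are minimal at $z=sp^*$. Their sum is initially $O(s^2)$, whereas it is at least $s\ln(3/2)$ when some $z_i=0$. The solution therefore stays away from the boundary and converges to $z=sp^*$. ∎

### 5.3. Attainable States and Uniqueness of the Lyapunov Function

In one cycle the composition moves a distance of order $s^2$ and loses free energy of order $s^3$. Repeated cycles trace a spiral with closely spaced turns.

**Theorem 3.** *Consider the reactions (14), (15) with the free energy (13), (16). Let $p,q\in\mathcal B$, $h(q)\le h(p)$ and $\varepsilon>0$. For all sufficiently small $s>0$, some positive solution of (1) with piecewise constant kinetic factors leads from $(p,sp^*)$ to within $\varepsilon$ of $(q,0)$. Consequently:*

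1. *A fixed nonzero change of composition is possible with arbitrarily small loss of free energy.*
2. *Every continuous universal Lyapunov function $F$ on $U$ satisfies $F(p,0)=\phi(h(p))$ for all $p\in\mathcal B$, with some nondecreasing function $\phi$.*

*Proof.* For fixed $s$, let $\mathcal A$ be the closure of the set of states attainable from $(p,sp^*)$. Solutions depend continuously on positive initial data. Hence $\mathcal A$ contains every positive solution with constant kinetic factors that starts at one of its positive points, together with its limit. In particular, it contains the result of any finite number of the cycles of Proposition 4.

We may assume $q\ne p^*$, since $p^*$ can be approximated by such points unless $p=p^*$, when there is nothing to prove. On the ring $h(q)/2\le h\le h_0$, the norm $\|u\|$ is bounded away from zero. By (18), each cycle starting in this ring lowers $h$ by an amount between two positive multiples of $s^3$. The iterates therefore remain in $\mathcal B$, and after finitely many cycles one of them is within $O(s^3)$ of the curve $h=h(q)$.

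This curve is a periodic orbit of the smooth equation $\dot p=Ru(p)/3$. Let $\tau$ be its period. The next $\lceil\tau/s^2\rceil$ cycles lower $h$ by $O(s)$, so they remain in the ring. By (17), they form an Euler scheme for this equation with step $s^2$ and an error $O(\sqrt s)$ in the vector field. The discrete Gronwall inequality shows that one of these iterates is within $O(\sqrt s)$ of $q$. This proves the attainability statement.

For the first consequence, take $p\ne q$ with $h(p)=h(q)$ and use the continuity of $H$. For the second, let $\varepsilon$ and $s$ tend to zero. We obtain $F(q,0)\le F(p,0)$ whenever $h(q)\le h(p)$, which is the required form of $F$. ∎

The departure from a perfect mixture can be made as small as desired, at the price of a smaller region $\mathcal B$. Take $b=\chi u$ with a cutoff $0\le\chi\le1$ supported close to $\mathcal B$. Then $|\nabla G|\le2\sup\|b\|+O(s_0)$ for $s>0$. If $h_0$, and then $s_0$, are small, all the activity coefficients $\exp(\partial G/\partial N_i)$ are uniformly close to one.

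## 6. Discussion

The abundance of universal Lyapunov functions suggested in [2] holds in a strong form for the free energies considered in its Appendix: these functions distinguish all states, including those on the boundary. For the mass action law, the underlying bound on entropy production is quadratic and depends on the stoichiometry alone.

Theorem 3 shows that finiteness of the mechanism, strong convexity and bounded activity coefficients are not enough for this conclusion. On a region of the boundary, four reactions can restrict continuous Lyapunov functions as severely as all mechanisms together. The boundary is essential here, because Theorem 2 applies to every compact convex set of positive states in the example. Other pathologies of block minimization and mirror descent for convex functions were constructed by Bolte and Pauwels [13]. Their examples concern the failure of convergence of individual sequences, whereas ours concerns the failure of a uniform bound.

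Under the assumptions of Theorem 2, every kinetic trajectory that stays in $U$ for all $t\ge0$ converges, since the remaining loss of free energy tends to zero. We do not claim that the limit is positive. For the separate question of convergence to the positive equilibrium, see [10,11,14].

Two questions remain open here. The constant $\kappa(\Gamma)$ comes from a compactness argument, and the proof gives no numerical value for it. The Lyapunov functions of Theorem 2 need not be convex, and we do not know whether the convex ones already separate the boundary states.
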